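# A SHORT PROOF OF HOU'S APPROACHABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Fix an $r\times s$ matrix $M$ of probability distributions on Euclidean space $\mathscr E^k$, with finite means $\bar M(i,j)$. Let $P$ and $Q$ be the sets of probability vectors on its rows and on its columns. At engagement $n=1,2,\dots$, players I and II simultaneously choose *moves* $p_n\in P$ and $q_n\in Q$. A row $i_n$ and a column $j_n$ are drawn independently from these moves, and a payoff $Y_n$ is drawn from $M(i_n,j_n)$. Both players then learn $(p_n,q_n,Y_n)$. A *strategy* gives each move of a player as a Borel function of the preceding triples.

Write $\bar Y_n=\sum_1^nY_m/n$, and let $\delta$ denote Euclidean distance, with $\delta(\cdot,\varnothing)=\infty$. A set $S\subset\mathscr E^k$ is *approachable* by I if he has a strategy under which

$$\delta(\bar Y_n,S)\to0\quad\text{a.s.}\tag{1.1}$$

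against every strategy of II.

Hou [7, Theorem 3] characterized the approachable sets, convex or not, by the nonemptiness of a certain "sufficient subset". He assumed finite moments of some order $\alpha>1$. We give a short proof of his theorem which needs only finite means. It rests on an auxiliary game in which II moves first in each round and I answers. A closed set turns out to be approachable exactly when, in that game, I can keep *every* average of the expected payoffs *inside* the set.

Section 2 disposes of the randomness (Theorem 1). Section 3 proves Hou's theorem (Theorem 2). Section 4, which that proof does not use, shows that only $\bar M$ matters and derives the form in which the theorem is now usually quoted: a closed set is approachable if and only if it contains a B-set (Theorem 3). Section 5 treats two examples.

Blackwell [5] proved that B-sets are approachable. The earlier proofs of the characterization known to us all construct a B-set inside the target and then apply his theorem. Hou deletes the insufficient subsets and shows that the remainder has none. Telgarsky [11] deletes successive layers and passes to a Hausdorff limit. The shortest proof we know is that of Spinat [10], as outlined by Perchet [9, Section 1.1.2], which concerns convergence uniform in II's strategy. It introduces an approximate notion of approachability and takes a minimal set by Zorn's lemma. It then shows that II can escape from near any point where Blackwell's condition fails, and that a neighborhood of such a point can be deleted. Our proof of Theorem 2 has no deletion, minimal set, nearest point or local escape argument, and it does not use Blackwell's theorem. The two players' strategies use only that the distance to the target is a Lipschitz function.

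The individual devices are known. Lemma 1 is backward induction combined with the non-losing argument of Gale and Stewart [6]. The tracking rule in Lemma 2 is the one Bernstein and Shimkin [3] gave for convex targets. It is a discrete form of Krasovskii and Subbotin's control with a guide [8], and its quadratic estimate goes back to [5]. Play in long blocks, as in Lemma 3, appears in Vieille's work on weak approachability [12]; see [1] for further links with differential games. Telgarsky [11] deduced from the B-set theory that the order of moves is asymptotically immaterial. What we have not found elsewhere is the exact criterion $v=0$ of Theorem 2 and its use to bypass that theory.

**2. A strong law for the payoffs.** Put

$$\omega(p,q)=\sum_{i,j}p(i)\bar M(i,j)q(j),\qquad \omega_n=\omega(p_n,q_n),\qquad\bar\omega_n=\frac1n\sum_1^n\omega_m.\tag{2.1}$$

These points lie in the convex hull $\Omega$ of the $\bar M(i,j)$. Let $K$ be the diameter of $\Omega$.

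THEOREM 1. *For every pair of strategies, $\bar Y_n-\bar\omega_n\to0$ a.s.*

PROOF. Take independent variables $Z^{ij}_t$, $t\ge1$, with laws $M(i,j)$, independent also of the devices that draw rows and columns. Pay $Z^{ij}_t$ on the $t$th occasion that $(i,j)$ is drawn. This gives the play its prescribed law, and

$$\Big\|\sum_{m=1}^n\big(Y_m-\bar M(i_m,j_m)\big)\Big\|\le\sum_{i,j}\max_{l\le n}\Big\|\sum_{t=1}^l\big(Z_t^{ij}-\bar M(i,j)\big)\Big\|.\tag{2.2}$$

The right side is $o(n)$ a.s. by the strong law for integrable i.i.d. variables.

Each coordinate $X_m$ of $\bar M(i_m,j_m)-\omega_m$ is a martingale difference bounded by $K$, and vanishes if $K=0$. If $K>0$, Azuma's inequality [2] gives
$$\operatorname{Prob}\Big\{\Big|\sum_1^nX_m\Big|\ge\varepsilon n\Big\}\le2e^{-n\varepsilon^2/(2K^2)}\qquad(\varepsilon>0).$$
Hence $\sum_1^nX_m=o(n)$ a.s. by the Borel–Cantelli lemma. □

**3. Hou's necessary and sufficient condition.** Given $S\subset\mathscr E^k$, let $C=\bar S\cap\Omega$, where $\bar S$ is the closure of $S$. We recall Definitions 1 and 2 of [7].

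DEFINITION 1. A nonempty set $B\subset C$ is an *insufficient subset* of $C$ if there are an open set $U$ with $C\cap U=B$ and a number $\Delta>0$ with the following property. For each integer $n>10K/\Delta$ and each $u\in U$, player II has a strategy such that, against every strategy of I,

$$\operatorname{Prob}\Big\{\delta\Big(\frac nNu+\Big(1-\frac nN\Big)\bar\omega_{N-n},\,C\Big)\ge\Delta\ \text{ for some }N\ge n\Big\}=1.\tag{3.1}$$

The *sufficient subset* $C'$ consists of the points of $C$ that lie in no insufficient subset.

DEFINITION 2. Suppose $C\ne\varnothing$. In round $n$ of the *auxiliary game*, II names $y_n\in Q$ and then I answers with $x_n\in P$. Put

$$z_n=\frac1n\sum_1^n\omega(x_m,y_m),\qquad D_N=\max_{1\le n\le N}\delta(z_n,C),\tag{3.2}$$

$$v_N=\max_{y_1}\min_{x_1}\cdots\max_{y_N}\min_{x_N}D_N,\qquad v=\sup_{N\ge1}v_N\in[0,K].\tag{3.3}$$

For a position $h=(y_1,x_1,\dots,y_n,x_n)$ of length $n\le N$, define $v_N(h)=D_N$ if $n=N$, and

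$$v_N(h)=\max_y\min_xv_N(h,y,x)\quad\text{if }n<N.\tag{3.4}$$

Thus $v_N$ is the value at the empty position. Since $P$ and $Q$ are compact, backward induction shows that $v_N(h)$ is continuous in $h$ and that the extrema are attained. Since $D_N\le D_{N+1}$, the number $v_N(h)$ is nondecreasing in $N$.

THEOREM 2. *A set $S\subset\mathscr E^k$ is approachable by I if and only if $C'\ne\varnothing$. When $C\neq\varnothing$, both statements are equivalent to $v=0$.*

We first solve the auxiliary game, and then carry each player's solution over to the original game. Each choice below is made from a nonempty compact set described by closed conditions, so it can be made in a Borel way. Precisely, if $X$ is metric, $Y$ is compact metric and $F\subset X\times Y$ is closed, then $F$ contains the graph of a Borel function defined on its projection to $X$ [4, Proposition 7.33]. In the three lemmas we assume $C\ne\varnothing$.

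LEMMA 1. *In the auxiliary game,*

(a) *I has a rule which ensures $\delta(z_n,C)\le v$ for all $n$;*

(b) *for each $N$, II has a rule which ensures $D_N\ge v_N$.*

PROOF. (a) Call a position $h$ of length $n$ *safe* if $v_N(h)\le v$ for all positive $N\ge n$. The empty position is safe. If $h$ is safe and II names $y$, the sets

$$\{x\in P:v_N(h,y,x)\le v\},\qquad N>n,$$

are compact, decreasing, and nonempty by (3.4). Player I answers with a point $x$ common to all of them, and then $(h,y,x)$ is safe. At a safe position of length $n\ge1$ we have $\delta(z_n,C)\le v_n(h)\le v$.

(b) Player II names a maximizing $y$ in (3.4). Then $v_N(h)$ never decreases along the play. It starts at $v_N$ and ends at $D_N$. □

LEMMA 2. *In the original game, I has a strategy $f^*$, depending only on II's past moves, such that for every sequence of moves of II*

$$\delta(\bar\omega_n,C)\le v+K/\sqrt n\qquad\text{for all }n\ge1.\tag{3.5}$$

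PROOF. Player I runs a private play of the auxiliary game, one round per engagement. He invents the $y_n$ himself and answers them by Lemma 1(a). Let $d_0=0$ and $d_n=n(\bar\omega_n-z_n)$. The minimax theorem [13], applied to the real matrix $\langle d_{n-1},\bar M(i,j)\rangle$, gives $p_n\in P$ and $y_n\in Q$ such that

$$\langle d_{n-1},\omega(p_n,q)\rangle\le\langle d_{n-1},\omega(x,y_n)\rangle\qquad\text{for all }q\in Q,\ x\in P.\tag{3.6}$$

He makes the move $p_n$ in the original game and enters $y_n$ in the private play. Whatever $q_n$ is, the increment

$$d_n-d_{n-1}=\omega(p_n,q_n)-\omega(x_n,y_n)$$

has norm at most $K$, and by (3.6) its inner product with $d_{n-1}$ is at most $0$. Hence $\|d_n\|^2\le\|d_{n-1}\|^2+K^2$, and so $\|\bar\omega_n-z_n\|\le K/\sqrt n$. Since $\delta(z_n,C)\le v$, (3.5) follows. □

LEMMA 3. *In the original game, II has a strategy $g^*$ such that for every sequence of moves of I*

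$$\limsup_n\delta(\bar\omega_n,C)\ge v.\tag{3.7}$$

PROOF. Player II proceeds in phases $N=1,2,\dots$. If $m$ engagements precede phase $N$, that phase consists of $N$ blocks of $L=N(m+1)$ engagements each. During it, II runs a fresh play of the auxiliary game, one round per block, using the rule of Lemma 1(b) for $N$. Throughout block $b$ he repeats the move $y_b$. He then enters, as the answer $x_b$, the mean of I's moves in that block.

By linearity, the mean of the $\omega_n$ over block $b$ is $\omega(x_b,y_b)$. Their mean over the first $b$ blocks is therefore $z_b$, and

$$\|\bar\omega_{m+bL}-z_b\|\le\frac{Km}{m+bL}\le\frac KN.\tag{3.8}$$

Some $b\le N$ has $\delta(z_b,C)\ge v_N$. Thus $\delta(\bar\omega_n,C)\ge v_N-K/N$ at some time $n$ in phase $N$. Let $N\to\infty$. □

PROOF OF THEOREM 2. The $\bar\omega_n$ lie in the compact set $\Omega$, so $\delta(\bar\omega_n,S)\to0$ if and only if all their cluster points lie in $C$. By Theorem 1, (1.1) is therefore equivalent to $\delta(\bar\omega_n,C)\to0$ a.s. If $C=\varnothing$, then $S$ is not approachable and $C'=\varnothing$. Suppose now that $C\ne\varnothing$.

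*Case $v>0$.* By Lemma 3, $S$ is not approachable. For any fixed $n$ and $u$, the point in (3.1) differs from $\bar\omega_{N-n}$ by $O(1/N)$. Hence $g^*$ satisfies (3.1) with $\Delta=v/2$. So $C$ itself is insufficient, with $U=\mathscr E^k$, and $C'=\varnothing$.

*Case $v=0$.* By Lemma 2, $S$ is approachable. Let I use $f^*$ while II repeats one fixed move. The resulting sequence $\bar\omega_n$ is nonrandom and has a cluster point $c\in C$. We show that $c\in C'$.

Otherwise $c$ lies in an insufficient subset, with associated $U$ and $\Delta$. Choose $n>10K/\Delta$ such that $u=\bar\omega_n\in U$ and $K/\sqrt n<\Delta$. Consider the strategy of I that acts as $f^*$ would after these $n$ engagements. Under it, whatever II does, the point in (3.1) is the $N$th average of expected payoffs in a play that follows $f^*$ from the start. By (3.5), its distance from $C$ is at most $K/\sqrt N<\Delta$ for every $N\ge n$. This contradicts (3.1). □

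**4. Mean payoffs and B-sets.** The set $C$ and the number $v$ depend on $M$ only through $\bar M$. The same holds for II after transposing $M$. A set is *excludable* by a player if he can approach some set at positive distance from it. Theorem 2 therefore gives Theorem 5 of [7].

COROLLARY 1. *The sets that either player can approach or exclude are determined by $\bar M$.*

DEFINITION 3. A nonempty closed set $A\subset\mathscr E^k$ is a *B-set* if, for each $w\in\mathscr E^k$, there are a point $u$ of $A$ nearest to $w$ and a move $p\in P$ such that

$$\langle w-u,\omega(p,q)-u\rangle\le0\qquad\text{for all }q\in Q.\tag{4.1}$$

THEOREM 3 (Hou [7], Spinat [10]). *A set $S$ is approachable by I if and only if $\bar S$ contains a B-set.*

PROOF OF NECESSITY. By Theorem 2, $C\ne\varnothing$ and $v=0$. Let $A_n\subset C$ be the set of values that $z_n$ can take when I follows the rule of Lemma 1(a). Let $A$ be the set of limits of sequences $u_l\in A_{n_l}$ with $n_l\to\infty$. It is a nonempty compact subset of $C$.

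Take $u=\lim u_l\in A$, $q\in Q$ and $0<t<1$. Prolong the play that produces $u_l$ by $m_l=\lceil tn_l/(1-t)\rceil$ rounds in which II names $q$. If $\bar x_l$ is the mean of I's answers in these rounds, then

$$\frac{n_lu_l+m_l\,\omega(\bar x_l,q)}{n_l+m_l}\in A_{n_l+m_l}.$$

Along a subsequence $\bar x_l$ tends to some $p\in P$, and so $u+t(\omega(p,q)-u)\in A$.

If $u$ is a point of $A$ nearest to $w$, this new point is no nearer to $w$. Expanding the squared distance gives $\langle w-u,\omega(p,q)-u\rangle\le tK^2/2$. As $t$ and $q$ are arbitrary,

$$\max_q\min_p\,\langle w-u,\omega(p,q)-u\rangle\le0,$$

and the minimax theorem yields (4.1). □

PROOF OF SUFFICIENCY. This is Blackwell's argument [5]. Let $A\subset\bar S$ be a B-set. Player I chooses $p_1$ arbitrarily, and chooses $u_n$ and $p_{n+1}$ by Definition 3 with $w=\bar\omega_n$. The points of $A$ nearest to points of $\Omega$ form a compact set. So the choices can be made Borel, and $\|\omega_{n+1}-u_n\|\le K_1$ for some constant $K_1$. Putting $e_n=n\,\delta(\bar\omega_n,A)$, we obtain from (4.1)

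$$e_{n+1}^2\le\|n(\bar\omega_n-u_n)+(\omega_{n+1}-u_n)\|^2\le e_n^2+K_1^2.$$

Hence $\delta(\bar\omega_n,A)\to0$, and Theorem 1 gives (1.1). □

**5. Examples.**

5.1. Let $C$ be nonempty and convex. In the auxiliary game, I can answer each $y$ with an $x$ for which $\delta(\omega(x,y),C)\le v_1$. Since $\delta(\cdot,C)$ is convex, this keeps $\delta(z_n,C)\le v_1$ for all $n$, and so $v=v_1$. Theorem 2 then reduces to Blackwell's criterion [5]: $C$ is approachable if and only if for each $q\in Q$ there is a $p\in P$ with $\omega(p,q)\in C$.

5.2. Let

$$\bar M=\begin{Vmatrix}(1,1)&(0,0)\\(1,0)&(0,0)\end{Vmatrix},\qquad\text{so that}\quad\omega(p,q)=q(1)\,\big(1,p(1)\big).$$

It is stated in [7, Section 5.2] that a closed set $S$ is approachable by I if and only if it contains the segment from the origin to $(1,a)$ for some $a\in[0,1]$. Such a segment is approached by repeating the move with $p(1)=a$.

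Conversely, let $S$ be approachable, so that $v=0$, and let I follow the rule of Lemma 1(a). If II names the first column for $n$ rounds, then $z_n=(1,a_n)$ for some $a_n\in[0,1]$. If II names the second column from then on, then $z_N=(n/N)(1,a_n)\in S$ for all $N\ge n$. Let $a$ be a cluster point of the $a_n$. Taking $N=\lceil n/t\rceil$ and passing to the limit gives $t(1,a)\in S$ for $0<t\le1$. Since $S$ is closed, it contains the whole segment.
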